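# Phase transitions in scheduled consensus algorithms with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that compute by local averaging are exposed to errors proportional to the values they store. Allegra, Bamieh, Mitra and Sire found that, when such noise conserves the network mean only on average, the homogeneous consensus algorithm has no mean-square stability margin in dimension at most two. We determine how much of this fragility can be removed by design. The noise has independent entries and total variance $\sigma^2$ per site. The mean weights may depend on position and time, but must be nonnegative, doubly stochastic and of finite range $R$.

On the line, the smallest achievable mean-square growth rate is $\exp[-\Theta(\sqrt R/\sigma)]$ for $\sigma\le 1/2$, whereas the homogeneous rate is of order $\sigma^4$. On planar wedges built from dyadic rectangles, a positive margin is achievable if and only if the width at distance $x$ is at least of order $\log^2x$. A noise threshold can therefore exist at spectral dimension one. With additive noise alone and fixed range, the optimal time-averaged coherence of a ring of $N=2^n$ sites is of order $\log^2N$. On $\mathbb Z^2$, an arbitrarily small static perturbation of the Laplacian weights already gives a positive margin. The lower bounds rest on an entropy inequality for the encounters of two random walkers.

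## 1. Introduction

The performance of a large distributed system is often limited by the geometry of its network. The standard example is consensus with additive noise [2], where the variance across sites, called the network coherence, grows like $N$ on a ring and like $\log N$ on a two-dimensional torus [3]. Multiplicative noise, which models round-off errors and fluctuating links, can turn this loss of accuracy into an exponential instability [1]. A designer needs to know which part of the instability is due to the network and which part is due to the algorithm.

### 1.1. Example of the homogeneous algorithm

Allegra, Bamieh, Mitra and Sire [1] study

$$
\mathbf u(t+1)=M(t)\mathbf u(t)+\mathbf n(t) \tag{1}
$$

on $\mathbb Z^d$. The matrix $M(t)$ is random, and its mean is a fixed convolution with symbol $\lambda(\mathbf q)$. In their average conserved model, the second moments remain bounded when the noise variance $\sigma^2$ is below

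$$
\sigma_c^2=\frac1{c_d},\qquad c_d=\int\frac{d^d\mathbf q}{(2\pi)^d}\,\frac1{1-\lambda(\mathbf q)^2}.
$$

For the Laplacian kernel the integral diverges in $d\le2$, so the margin vanishes. They draw the same conclusion for graphs of spectral dimension below two. In $d=1$ their eigenvalue equation gives a growth rate of order $\sigma^4$.

### Scheduling and multiplicative noise

We keep this noise model and optimize over all local, nonnegative, doubly stochastic mean weights, which may vary in space and time. The results are as follows.

| Network and quantity | Laplacian algorithm | Designed algorithm |
|---|---|---|
| Line, growth rate at small $\sigma$ | order $\sigma^4$ | optimum $\exp[-\Theta(\sqrt R/\sigma)]$ (Theorem 1) |
| Ring of $N=2^n$ sites, coherence at $\sigma=0$ | order $N$ | optimum of order $\log^2N$ at fixed $R$ (Theorem 2) |
| Dyadic wedge, margin | zero | can be positive iff width $\gtrsim\log^2x$ (Theorem 3) |
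| $\mathbb Z^2$, margin | zero | positive with static weights (Theorem 4) |

Earlier limitations concern time-invariant algorithms. The bounds of [3] assume translation invariance, and Tegling et al. [4] extend them to translation-invariant relative feedback with one extra state per site. Reversible weights are treated in [5]. For multiplicative noise, the closest work is that of Cosco, Seroussi and Zeitouni [6] on directed polymers, whose $L^2$ region corresponds to the stability margin. They prove that this region is empty for recurrent reversible walks whose reversing measure is bounded below. They also show that recurrence alone does not imply this.

It is known that nonreversible or time-dependent rules can average faster than diffusion [7, 8, 9], and that damped updates along routes can cope with noisy links [10]. Our problem is different because noise enters every stored value at every step. The algorithm must spread a perturbation quickly from every starting time, on all scales at once.

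We show that in one dimension the scales compete for a common resource, the encounters between paths. Finite propagation speed alone forces $K$ dyadic scales to amplify noise by a factor of order $K$. The competition raises this to $K^2$, and a hierarchical schedule attains $K^2$. To our knowledge, neither these matching bounds nor the wedge criterion appears in the literature.

### 1.2. Plan of the article

Section 2 defines the model, proves the entropy inequality and constructs the schedule. Section 3 derives the behavior of the line and the ring, then the phase diagram of wedges, and ends with the static planar example. Section 4 discusses the scope of the results. Logarithms are natural. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

## 2. Scheduled consensus algorithms in a random environment

### 2.1. Definition of the system and conservation law

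An *algorithm of range $R\ge1$* on a graph is a deterministic sequence $A(0),A(1),\dots$ of nonnegative matrices whose rows and columns sum to one, with $A_{ij}(t)=0$ when $i$ and $j$ are more than $R$ apart. The row sums preserve consensus, and the column sums express average conservation. A *gossip algorithm* is one in which each step swaps or averages the values at the ends of some disjoint edges.

In Eq. (1), all the variables $M_{ij}(t)$ and $n_i(t)$ are independent, with

$$
\langle M_{ij}(t)\rangle=A_{ij}(t),\qquad \operatorname{var}M_{ij}(t)=\sigma^2S_{ij},\qquad \langle n_i(t)\rangle=0,\qquad \langle n_i(t)^2\rangle=\sigma_n^2 .
$$

Here $S$ is a given nonnegative doubly stochastic matrix of finite range, which the designer does not control. The model of [1] with coupling kernel $\mathcal K$ has $\sigma^2S_{ij}=\sigma_V^2\delta_{ij}+\sigma_\xi^2\mathcal K_{i-j}^2$, so $\sigma^2$ has the same meaning as there.

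Write $\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(t,t)=I$. Then

$$
\mathbf u(t)=\Phi(t,0)\mathbf u(0)+\sum_{s<t}\Phi(t,s+1)\,\boldsymbol\zeta(s),\qquad \boldsymbol\zeta=(M-A)\mathbf u+\mathbf n, \tag{2}
$$

and the variables $\zeta_j(s)$ are centered and uncorrelated. We take $\mathbf u(0)\equiv1$. The second moments $g_i(t)=\langle u_i(t)^2\rangle$ then obey

$$
g_i(t)=1+\sum_{\ell=0}^{t-1}\sum_j\Phi_{ij}(t,t-\ell)^2\Big[\sigma^2\sum_kS_{jk}\,g_k(t-\ell-1)+\sigma_n^2\Big]. \tag{3}
$$

Any initial condition with $|u_i(0)|\le1$ gives second moments no larger than these. The growth rate and the stability margin are

$$
\gamma=\limsup_{t\to\infty}\frac1t\log\sup_ig_i(t),\qquad \sigma_c^2=\sup\{\sigma^2:\ \sup_{i,t}g_i(t)<\infty\},
$$

with $\sup\emptyset=0$. The role of $c_d$ is played by

$$
\chi=\sup_{i,t}\sum_{s\le t}\sum_j\Phi_{ij}(t,s)^2 .
$$

If $\sigma^2\chi<1$, induction in Eq. (3) gives $g_i(t)\le(1+\sigma_n^2\chi)/(1-\sigma^2\chi)$. Hence

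$$
\sigma_c^2\ge1/\chi. \tag{4}
$$

We shall often use $\sum_j\Phi_{ij}^2\le\max_j\Phi_{ij}\le1$. In particular $\gamma\le\log(1+\sigma^2)$, and $1\le g_i(t)\le(1+\sigma^2)^t$ when $\sigma_n=0$.

### 2.2. Correlations induced by a one-dimensional geometry

Consider any algorithm of range $R$ on a ring of $N$ sites. Let $Z_t$ be the Markov chain that starts from the uniform law and moves from $j$ to $i$ with probability $A_{ij}(t)$. Every $Z_t$ is uniform, so the Shannon entropies satisfy

$$
h(s,t):=H(Z_t\mid Z_s)=H(Z_s\mid Z_t)=-\frac1N\sum_{i,j}\Phi_{ij}(t,s)\log\Phi_{ij}(t,s).
$$

By data processing, $h(t-\ell,t)$ is nondecreasing in $\ell$. It is at most $\log(2R\ell+1)$.

#### 2.2.1. Encounters of two walkers

Let $Z'$ be an independent copy of $Z$. An *encounter* is a time at which the two walkers are within distance $R$. Let $\mathcal E(t,\ell)$ be the event that each of the intervals $[t-\ell,t]$ and $[t,t+\ell]$ contains an encounter.

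**Lemma 1.** Suppose $1\le\ell\le t$ and $8R\ell\le N$. Put $h_-=h(t-\ell,t)$, $h_+=h(t,t+\ell)$ and $h=h(t-\ell,t+\ell)$. Then

$$
N\,\mathbb P(\mathcal E(t,\ell))\ge\tfrac1{16}\exp(5h_-+5h_+-9h).
$$

*Proof.* Given $(Z_t,Z'_t)=(x,y)$, let $c_-(x,y)$ and $c_+(x,y)$ be the probabilities of an encounter in the first and second interval. By the Markov property,

$$
\mathbb P(\mathcal E(t,\ell))=N^{-2}\sum_{x,y}c_-(x,y)\,c_+(x,y). \tag{5}
$$

We test this sum with a conditionally independent copy, a device familiar from entropic sumset inequalities [11]. Write $(Z_-,X,Z_+)=(Z_{t-\ell},Z_t,Z_{t+\ell})$, and let $Y$ be a conditionally independent copy of $X$ given $(Z_-,Z_+)$. The Markov property gives $I(X;Z_+\mid Z_-)=h-h_+$. Therefore

$$
H(X,Y)\ge\log N+H(X\mid Z_-,Z_+)=\log N+h_-+h_+-h. \tag{6}
$$

Subadditivity and conditional independence give

$$
I(X,Y;Z_+\mid Z_-)\le2H(X\mid Z_-)-2H(X\mid Z_-,Z_+)=2(h-h_+),
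$$

and hence $H(Z_+\mid X,Y)\ge H(Z_+\mid X,Y,Z_-)\ge2h_+-h$.

Let $p_x$ be the law of $Z_+$ given $X=x$, and let $\nu_{xy}$ be its law given $(X,Y)=(x,y)$. The relative entropies satisfy

$$
\mathbb E\,D(\nu_{XY}\|p_X)=h_+-H(Z_+\mid X,Y)\le h-h_+. \tag{7}
$$

By symmetry the same bound holds with $p_Y$.

Now fix $(x,y)$ in the support of $(X,Y)$. These two sites are at most $2R\ell$ apart. All sites within $R\ell$ of either lie in an arc of length at most $4R\ell\le N/2$. Order this arc so that $x\le y$, and let $B=\{(z,z'):z\ge z'\}$.

If walkers started from $(x,y)$ end in $B$, their difference passes from nonnegative to nonpositive in steps of size at most $2R$. They must then have an encounter, so $c_+(x,y)\ge(p_x\otimes p_y)(B)$. On the other hand, $(\nu_{xy}\otimes\nu_{xy})(B)\ge1/2$ by symmetry. The standard inequality $D(\mu\|P)\ge\mu(B)\log(1/P(B))-\log2$ gives

$$
\log c_+(x,y)\ge-\log4-2D(\nu_{xy}\|p_x)-2D(\nu_{xy}\|p_y).
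$$

By Eq. (7), $\mathbb E\log c_+(X,Y)\ge-\log4-4(h-h_+)$. Reversing time gives $\mathbb E\log c_-(X,Y)\ge-\log4-4(h-h_-)$. Finally, Jensen's inequality yields

$$
\log\sum_{x,y}c_-c_+\ge H(X,Y)+\mathbb E\log c_-(X,Y)+\mathbb E\log c_+(X,Y).
$$

Combining this with Eqs. (5) and (6) proves the lemma. ∎

#### 2.2.2. Competition between scales

Lemma 1 says that fast spreading at a given scale requires many encounters. However, the probability of an encounter at any given time is at most $(2R+1)/N$, whatever the algorithm.

**Lemma 2.** Suppose $2R+1\le2^K$ and $N\ge4^{K+1}$. Let $\mathcal T$ be an interval of at least $4^K$ integer times, all at least $2^K$. Let $\bar h(\ell)$ be the average of $h(t-\ell,t)$ over $t\in\mathcal T$. Then

$$
\sum_{\ell<2^K}e^{-\bar h(\ell)}\ge cK^2/R. \tag{8}
$$

*Proof.* Give each $t\in\mathcal T$ the weight $\sum_{k=0}^{K-1}2^{-k}\mathbf 1_{\mathcal E(t,2^k)}$. Only encounters within $2^{K-1}$ of $\mathcal T$ matter, and their expected number is at most $2|\mathcal T|(2R+1)/N$.

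An encounter time has weight at most $2$. If $t$ lies strictly between consecutive encounters $a<b$, then $\mathcal E(t,2^k)$ requires $2^{k+1}\ge b-a$, so the weight of $t$ is at most $4/(b-a)$. All other times have weight zero. The total weight is thus at most six times the number of encounters, and

$$
\sum_{k=0}^{K-1}2^{-k}\frac1{|\mathcal T|}\sum_{t\in\mathcal T}N\,\mathbb P(\mathcal E(t,2^k))\le36R .
$$

Entropies over at most $2^K$ steps lie in $[0,2K\log2]$. Shifting $\mathcal T$ by at most $2^K$ therefore changes their averages by at most $1$. Put $h_k=\bar h(2^k)$. Lemma 1 and Jensen's inequality give

$$
\sum_{k=0}^{K-1}2^{-k}e^{h_k}\,e^{-9(h_{k+1}-h_k)}\le CR .
$$

Apply the inequality between arithmetic and geometric means. The factors $e^{-9(h_{k+1}-h_k)}$ telescope, and their geometric mean is at least $2^{-18}$. The geometric mean of the $K$ numbers $2^ke^{-h_k}$ is consequently at least $cK/R$, so their sum is at least $cK^2/R$. Since $\bar h$ is nondecreasing, the left side of Eq. (8) is at least half of that sum. ∎

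#### 2.2.3. Instability of long tubes

A *tube of size $N$ and width $R$* in a network is a set of sites labeled $1,\dots,N$ with two properties. Inside the set, the matrices $A(t)$ and $S$ connect only labels that differ by at most $R$. Only the first $R$ and the last $R$ labels are connected to the outside, in either direction.

**Proposition 1.** There is an absolute constant $C_0$ with the following property. Suppose the network contains such a tube, and let $K,T$ be integers with

$$
4R+1\le2^K,\qquad4^{K+1}\le N,\qquad\sigma^2K^2\ge C_0R,\qquad T\ge2\cdot4^K .
$$

Then

$$
\max_{t\le T}\ \sup_i\ \log g_i(t)\ge\frac T{2^{K+1}}-\frac{2RT^2}N\log(1+\sigma^2). \tag{9}
$$

*Proof.* Eq. (3) is monotone in $\sigma_n$, so we may take $\sigma_n=0$.

We first close the tube into a ring. Restrict each of the matrices $A(t)$ and $S$ to the tube, and let $\alpha_i$ and $\beta_j$ be the deficits of its row and column sums. The two total deficits are equal. If they are nonzero, add $\alpha_i\beta_j/\sum_k\alpha_k$ to the entry $(i,j)$. This gives doubly stochastic matrices of range $2R$ on a ring.

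Let $\tilde g$ be the second moments on this ring. Up to time $T$, they agree with $g$ except possibly at the first and last $RT$ labels. Put $y(t)=N^{-1}\sum_i\log\tilde g_i(t)$. Since $0\le\log\tilde g_i(t)\le T\log(1+\sigma^2)$, it suffices to prove $\max_{t\le T}y(t)\ge T/2^{K+1}$.

Take $\mathcal T=\{2^K,\dots,T\}$, and choose probabilities $w_\ell\propto e^{-\bar h(\ell)}$ for $0\le\ell<2^K$. Apply the concavity of the logarithm to Eq. (3) on the ring, with weights $w_\ell\Phi_{ij}(t,t-\ell)S_{jk}$, and average over $i$. Double stochasticity gives, for $t\in\mathcal T$,

$$
y(t)-\sum_\ell w_\ell\,y(t-\ell-1)\ge\sum_\ell w_\ell\big[\log\sigma^2-h(t-\ell,t)-\log w_\ell\big].
$$

Sum over $t\in\mathcal T$. The left side telescopes and, since $y\ge0$, is at most $2^K\max_{t\le T}y(t)$. The right side equals

$$
|\mathcal T|\log\Big(\sigma^2\sum_{\ell<2^K}e^{-\bar h(\ell)}\Big).
$$

By Lemma 2 this is at least $|\mathcal T|\ge T/2$ when $C_0$ is large enough. ∎

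### 2.3. A hierarchical algorithm

We now construct a schedule that attains the order $K^2$ in Eq. (8).

**Proposition 2.** For each $K\ge1$ there is a nonincreasing function $\varphi_K\le1$ with

$$
\sum_{\ell\ge0}\big(\varphi_K(\ell)-2^{-K}\big)_+\le1152K^2,\qquad\sum_{\ell\ge0}\varphi_K(\ell)^2\le C, \tag{10}
$$

such that the following hold.

(a) On $\mathbb Z$ there is a gossip algorithm for which all entries of $\Phi(t+\ell,t)$ are at most $\varphi_K(\ell)$, for all $t$ and $\ell$.

(b) On a path of $n=2^{K+1}$ sites there is a gossip algorithm for which these entries are at most $\varphi_K(\ell)+2/n$. They all equal $1/n$ when $\ell\ge12n$.

The construction uses two lanes moving in opposite directions, as in [7]. Large operations are interrupted by smaller ones, in the spirit of hierarchical fault tolerance [12]. The interruptions are placed where they commute with the unfinished operation, and together they cost only a constant factor in time.

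#### 2.3.1. Elementary moves

Regard the sites $2x$ and $2x+1$ as the upper and lower ends of rung $x$ of a ladder. Let $\Omega$ average the two ends of each rung. Let $\Pi_j$ average each lane separately over the dyadic blocks of $2^j$ rungs, so that $\Pi_0=I$.

A dyadic block of $w=2^k$ rungs forms a loop of $2w$ sites, running right along the upper lane and back along the lower lane. Number these sites $p=0,\dots,2w-1$. Let $\rho_k$ rotate every such loop by one place. It takes two gossip steps: swap all pairs $(2x,2x+1)$, then swap the pairs $(2x+1,2x+2)$ that lie inside a block.

The matrix $\Omega$ averages $p$ with $-1-p$ modulo $2w$. Hence

$$
F_k=\rho_k^{-w/2}\,\Omega\,\rho_k^{w/2}
$$

averages $p$ with $w-1-p$, its mirror image in the same lane. It follows that $F_k\Pi_{k-1}=\Pi_k$.

Write $F_k$ as a list of $2^k$ *moves*, one for each rotation, with $\Omega$ included in the last forward rotation. Pad each move with idle steps so that it lasts exactly three steps. For $j<k$, the matrix $\Pi_j$ commutes with $\Omega$ and with $\rho_k^{2^j}$, since the lane blocks are the dyadic intervals of the loop. Therefore

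$$
\Pi_j\text{ commutes with the product of the first }a\text{ moves whenever }2^j\mid a. \tag{11}
$$

#### 2.3.2. Recursive schedule

For $j\ge1$, let $L_j$ be the least power of two that is at least $16\min(j^2,K)$ if $j\le K$, and at least $16j^2$ if $j>K$. Put $m_j=L_j2^j$. Then $m_j\mid m_{j+1}$ and $\sum_j1/L_j\le1/4$.

Define routines $\mathsf F_k$ and $\mathsf B_k$ recursively:

- $\mathsf F_k$ performs the moves of $F_k$. After move number $a$, if some $m_j$ divides $a$, it runs $\mathsf B_j$ for the largest such $j$. Necessarily $j<k$.
- $\mathsf B_k$ runs $\mathsf F_1,\dots,\mathsf F_k$ in this order.

We verify three properties by induction on $k$. Durations are counted in moves.

*The matrix of $\mathsf B_k$ is $\Pi_k$.* By Eq. (11), each inserted $\Pi_j$ can be moved to the beginning of $\mathsf F_k$. The matrix of $\mathsf F_k$ is thus $F_k\Pi_j$ for some $0\le j<k$, and that of $\mathsf B_k$ is $F_k\Pi_j\Pi_{k-1}=\Pi_k$.

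*The duration of $\mathsf B_k$ is less than $4\cdot2^k$.* The duration of $\mathsf F_k$ is at most

$$
2^k+\sum_j\frac{2^k}{m_j}\,4\cdot2^j\le2\cdot2^k,
$$

and we sum over the levels. Call a *$j$-stretch* the moves numbered $am_j+1,\dots,(a+1)m_j$ of a list, together with the insertions strictly between them. The same count shows that a $j$-stretch lasts at most $2m_j$.

*For $k\ge j$, the routine $\mathsf B_k$ starts with a copy of $\mathsf B_j$, has gaps of at most $4m_j$ between successive copies, and ends with a gap of at most $2m_j$.* After the initial $\mathsf B_j$ come the $\mathsf F_i$ with $i>j$ and $2^i<m_j$. Their total duration is at most $2m_j$. The rest of $\mathsf B_k$ is a succession of $j$-stretches, each followed by some $\mathsf B_{j'}$ with $j\le j'<k$. The induction hypothesis for these $\mathsf B_{j'}$ gives the claim.

#### 2.3.3. Proof of Proposition 2

On $\mathbb Z$, take the infinite list of moves $\Omega,\Omega,\dots$ and apply the same insertion rule. On the path, repeat the routine $(\mathsf B_K,\Omega)$.

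By the three properties, every window of $18m_j$ steps contains a complete $\mathsf B_j$. This holds for all $j$ on $\mathbb Z$ and for $j\le K$ on the path. The product over such a window is $\Pi_j$ multiplied on both sides by doubly stochastic matrices, so its entries are at most $2^{-j}$.

Set $m_0=0$ and $\varphi_K(\ell)=2^{-j}$ for $18m_j\le\ell<18m_{j+1}$. The two sums in Eq. (10) are at most $36\sum_{j\le K}L_j$ and $72\sum_jL_j2^{-j}$. Since $L_j\le32K$ for $j\le K$, and $L_j\le32j^2$ for all $j$, Eq. (10) follows.

On the path, one period lasts at most $6n$ steps, and its matrix $\Omega\Pi_K$ is the complete average. Every window of $12n$ steps contains a period. ∎

## 3. Threshold behavior of scheduled algorithms

### 3.1. The line and the ring

#### 3.1.1. Exponential regime on the line

**Theorem 1.** Let $R\ge1$, $0<\sigma\le1/2$ and $\sigma_n\ge0$, and let $S$ have range at most $R$. The infimum $\gamma_*$ of the growth rate over all algorithms of range $R$ on $\mathbb Z$ satisfies

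$$
e^{-C\sqrt R/\sigma}\le\gamma_*\le e^{-c\sqrt R/\sigma}.
$$

For $R=1$ the upper bound is achieved by a gossip algorithm that depends on $\sigma$.

*Proof.* Every long interval of $\mathbb Z$ is a tube of width $R$. Take $K=\lceil C\sqrt R/\sigma\rceil$ with $C$ large, and let $N\to\infty$ in Eq. (9). For every large $T$ there is then a time $t\le T$ with

$$
\sup_i\log g_i(t)\ge T2^{-K-1}\ge t\,2^{-K-1}.
$$

These times tend to infinity with $T$, so $\gamma\ge2^{-K-1}$.

For the upper bound, put $r=\lceil R/2\rceil$ and $K=\lfloor\sqrt r/(68\sigma)\rfloor$. If $K=0$, then $\sqrt R/\sigma$ is bounded and the estimate $\gamma\le\log(1+\sigma^2)\le1/4$ suffices.

Otherwise, divide $\mathbb Z$ into groups of $r$ consecutive sites. At each step, average within each group and apply the algorithm of Proposition 2(a) to the group averages. The range is at most $2r-1\le R$. The entries of $\Phi(t+\ell,t)$ are at most $\psi(\ell)$, where $\psi(0)=1$ and $\psi(\ell)=\varphi_K(\ell)/r$ for $\ell\ge1$. With $\beta=2^{-K}$, Eq. (10) gives

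$$
\sigma^2\sum_{\ell\ge0}\psi(\ell)e^{-\beta(\ell+1)}\le\sigma^2\Big(2+\frac{1152K^2}r\Big)\le\frac34 .
$$

Induction in Eq. (3) shows that $e^{-\beta t}\sup_ig_i(t)$ is bounded. Hence $\gamma\le2^{-K}$. ∎

The line is thus always unstable. At fixed range, scheduling extends the time scale $1/\gamma$ from order $\sigma^{-4}$ to $e^{\Theta(1/\sigma)}$.

#### 3.1.2. Finite size dependence of the coherence

On a ring of $N$ sites, let $m(t)$ be the spatial mean of $\mathbf u(t)$. The coherence is $C_N(t)=N^{-1}\sum_i\langle(u_i(t)-m(t))^2\rangle$.

**Theorem 2.** For $N\ge N_0(R)$ and any $\sigma\ge0$, every algorithm of range $R$ satisfies

$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}C_N(t)\ge\frac cR\,\sigma_n^2\log^2N .
$$

If $\sigma=0$ and $N\ge4$ is a power of two, there is a gossip algorithm with $\sup_tC_N(t)\le C\sigma_n^2\log^2N$.

*Proof.* Each $\zeta_j(s)$ in Eq. (2) has variance at least $\sigma_n^2$. Therefore

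$$
C_N(t)\ge\sigma_n^2\sum_{\ell<t}\frac1N\Big(\sum_{i,j}\Phi_{ij}(t,t-\ell)^2-1\Big),
$$

with equality when $\sigma=0$. Each term of the sum over $\ell$ is nonnegative. By Jensen's inequality it is also at least $e^{-h(t-\ell,t)}-1/N$. Keep the terms $\ell<2^K$ with $K=\lfloor\log_4N\rfloor-1$, and average over time. Jensen's inequality and Lemma 2 give the lower bound.

For the algorithm of Proposition 2(b), each term is at most $\varphi_K(\ell)+2/N$ and vanishes when $\ell\ge12N$. Eq. (10) gives the upper bound. ∎

### 3.2. Phase diagram of wedges

Theorem 1 suggests that a network of length $x$ needs a cross-section of order $\log^2x$ to be stable. We now prove this for wedges. Let $(W_k)_{k\ge2}$ be a nondecreasing sequence of powers of two with $4\le W_k\le2^k$. The *dyadic wedge* is the subgraph of $\mathbb Z^2$ induced by the union of the cells

$$
Q_k=\{(x,y):\ 2^k\le x<2^{k+1},\ 0\le y<W_k\},\qquad k\ge2 .
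$$

When $W_k$ grows polynomially in $k$, balls of radius $r$ about a fixed site have volume $r^{1+o(1)}$, and the spectral dimension is one.

**Theorem 3.** A dyadic wedge admits a finite-range algorithm with $\sigma_c^2>0$ if and only if

$$
\inf_k\frac{W_k}{k^2}>0. \tag{12}
$$

When Eq. (12) holds, the algorithm can be taken to be a gossip algorithm.

#### 3.2.1. Instability of narrow wedges

Suppose $W_k/k^2\to0$ along a subsequence. Fix $\sigma>0$, and let $R$ bound the ranges of the algorithm and of $S$. Labeled column by column, $Q_k$ is a tube of size $2^kW_k$ and width $(R+1)W_k$.

Take $K=\lfloor k/5\rfloor$ and $T=2\cdot4^K$. The hypotheses of Proposition 1 hold for all large $k$ in the subsequence, and give

$$
\sup_{i,t}\log g_i(t)\ge2^K-8(R+1)\,16^K2^{-k}\log(1+\sigma^2).
$$

The right side tends to infinity. Hence $\sigma_c^2=0$.

#### 3.2.2. Noise threshold in wider wedges

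Assume Eq. (12). By Eq. (4), it suffices to construct a gossip algorithm with $\chi<\infty$.

*Sweeps.* Take an $n\times w$ rectangle, where $4\le w\le n$ are powers of two. A *sweep* alternates horizontal and vertical steps of the algorithms of Proposition 2(b), for a total duration between $24n$ and $48n$. Products of these steps are tensor products of one-dimensional products. A whole sweep therefore averages the rectangle exactly. Over any $\ell$ consecutive steps of a sweep, the entries of the product are at most

$$
\Big(\varphi_K(\lfloor\ell/2\rfloor)+\frac2n\Big)\Big(\varphi_{K'}(\lfloor\ell/2\rfloor)+\frac2w\Big),\qquad n=2^{K+1},\quad w=2^{K'+1}.
$$

By Eq. (10) and the Cauchy–Schwarz inequality, the sum of this bound over $\ell\le48n$ is at most $C(1+w^{-1}\log^2n)$. We shall use only rectangles of size $2^k\times W_k$ or $2^{k+1}\times W_k$. By Eq. (12), all these sums are bounded by a single constant $B$.

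*The schedule.* Let $\tau_k=48\cdot2^k$. Tile $Q_{k+1}$ by translates of $Q_k$, and let $Q_k'$ be the tile adjacent to $Q_k$. The *$k$-bridges* are the time intervals

$$
[(8a+2)\tau_k,\,(8a+3)\tau_k),\qquad a=0,1,\dots
$$

During a $k$-bridge, sweep the rectangle $Q_k\cup Q_k'$, and sweep each remaining tile of $Q_{k+1}$ separately. Outside the $k$-bridges and $(k-1)$-bridges, the cell $Q_k$ performs *solo sweeps* of duration $\tau_{k-1}$.

In units of $\tau_{k-1}$, the $(k-1)$-bridges occupy $[2,3)$ modulo $8$ and the $k$-bridges occupy $[4,6)$ modulo $16$. The schedule is therefore consistent. Every bridge is immediately preceded by solo sweeps of both of its cells.

*Short times.* For a nonnegative row vector $v$, define

$$
\mathcal C(v,t)=\sum_{s=0}^t\|v\,\Phi(t,s)\|_\infty .
$$

This quantity is monotone and sublinear in $v$, and $\chi\le\sup_{i,t}\mathcal C(\delta_i,t)$.

Follow $\delta_i$ backward in time, splitting it into point masses at the beginning of each sweep. Each sweep costs at most $B$ per unit mass. After at most three sweeps, each piece has either reached time zero or traversed a whole solo sweep. In the second case we stop splitting it. It is then uniform on some cell $Q_k$, at a time that is not interior to a $k$-bridge. Call such a time *$k$-admissible*.

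Let $n_k=|Q_k|$, and let $e_k$ be the indicator of $Q_2\cup\dots\cup Q_k$, with $e_1=0$. We have shown that

$$
\chi\le3B+\sup\big\{\mathcal C(e_k,t)/n_k:\ k\ge2,\ t\text{ is }k\text{-admissible}\big\}. \tag{13}
$$

*Long times.* The vectors $e_k$ evolve into mixtures of one another, as in the method of evolving sets [13]. Going backward from a $k$-admissible time, $e_k$ is unchanged until it meets a $k$-bridge. At the beginning of that bridge, at most $8\tau_k$ steps back, it has become

$$
\tfrac12e_{k-1}+\tfrac12\big(e_k+\mathbf 1_{Q_k'}\big).
$$

This time is $(k-1)$-admissible. After $\tau_k$ further steps, the solo sweep of $Q_{k+1}$ has turned $e_k+\mathbf 1_{Q'_k}$ into

$$
(1-\theta_k)e_k+\theta_ke_{k+1},\qquad\theta_k=n_k/n_{k+1}\le\tfrac12,
$$

at a time that is both $k$-admissible and $(k+1)$-admissible.

Define $f_1=0$ and

$$
f_k-f_{k-1}=18\,n_k\sum_{j\ge k}\frac{\tau_j}{n_j}.
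$$

The series converges by Eq. (12), because $\tau_j/n_j=48/W_j$. Direct substitution gives

$$
f_k=9\tau_k+\tfrac12f_{k-1}+\tfrac12\big[(1-\theta_k)f_k+\theta_kf_{k+1}\big].
$$

We claim that $\mathcal C(e_k,t)\le f_k$ for all $k$ and all $k$-admissible $t$. If $t<9\tau_k$, this holds because $\mathcal C(e_k,t)\le t+1$. Otherwise the steps just described cost at most $9\tau_k$, and the claim follows from the last identity by induction on $t$.

Since $\sum_{j\le k}n_j\le2n_k$, we have $f_k/n_k\le C\sum_j1/W_j$. Eq. (13) now gives $\chi<\infty$, which completes the proof of Theorem 3. ∎

### 3.3. A word on static algorithms

The preceding schedules need a common clock. On the full plane, a positive margin can be obtained without one. Let

$$
b(y)=\sum_{k\ge1}2^{-k}\sin(2\pi y/16^k),
$$

so that $|b|\le1$. Let the site $(x,y)$ give weight $1/2$ to itself, $1/8$ to each of $(x,y\pm1)$, and $(1\pm\varepsilon b(y))/8$ to $(x\pm1,y)$. The resulting matrix $A$ is doubly stochastic.

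**Theorem 4.** For every $0<|\varepsilon|\le1$, the static algorithm $A$ on $\mathbb Z^2$ has $\sigma_c^2>0$.

Superdiffusion in layered flows goes back to Matheron and de Marsily [14]. The proof adapts to large lattice scales the resolvent approach to enhanced dissipation by Weierstrass shears, due to Wei [15] and developed in [16]. Constants in the proof may depend on $\varepsilon$.

*Proof.* A Fourier transform in $x$ turns $A$ into the operators on $\ell^2(\mathbb Z)$ given by

$$
A_q=a+i\kappa b-\tfrac18\nabla^*\nabla,\qquad a=\frac{3+\cos q}4,\qquad\kappa=\frac{\varepsilon\sin q}4,
$$

where $\nabla$ is the forward difference in $y$. Since $2A-I$ is doubly stochastic, $\|A_q-\frac12\|\le\frac12$. It follows that $\|A_qv\|^2\le\operatorname{Re}(v,A_qv)\le a\|v\|^2$.

Let $q\neq0$ be small. By complex conjugation we may assume $\kappa>0$. Let $f=(e^{i\theta}-A_q)v$ with $|\theta|\le\pi$. We estimate $v$ in three ranges of $\theta$.

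For $|\theta|\ge\pi/2$, the bound on $A_q-\frac12$ gives $\|v\|\le2\|f\|$. For $4\kappa\le|\theta|\le\pi/2$, the imaginary part of $(v,f)$ gives $\|v\|\le3\|f\|/|\theta|$.

For $|\theta|\le4\kappa$, we have $|e^{i\theta}-a|\le5\kappa$, and the real part of $(v,f)$ gives

$$
\|\nabla v\|^2\le8\|f\|\|v\|+64\kappa^2\|v\|^2. \tag{14}
$$

Choose $L=16^k$ with $\kappa^{-1/2}\le L<16\kappa^{-1/2}$. On an interval $I=[jL,(j+1)L)$, let $\psi(y)=\sin(2\pi y/L)$, and set $\psi=0$ elsewhere. Then $\sum\psi=0$, and $\nabla\psi$ is supported in $I$ and bounded by $2\pi/L$.

The terms of $b$ with period shorter than $L$ are orthogonal to $\psi$. The sine with period $16^pL$ differs on $I$ from its midpoint value by at most $\pi16^{-p}$. Hence

$$
\sum_y\psi(y)b(y)\ge2^{-k}L\Big(\frac12-\frac\pi{31}\Big)\ge\frac14L^{3/4}.
$$

Let $\bar v$ be the mean of $v$ on $I$, so that $\|v-\bar v\|_I\le L\|\nabla v\|_I$. Testing the equation for $v$ against $\psi$ gives

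$$
i\kappa\bar v\sum\psi b=-\sum\psi f+\sum\psi\,(e^{i\theta}-a-i\kappa b)(v-\bar v)+\tfrac18\sum\nabla\psi\,\nabla v .
$$

By the Cauchy–Schwarz inequality,

$$
\tfrac14\kappa L^{-1/4}\sqrt L\,|\bar v|\le\|f\|_I+(6\kappa L+L^{-1})\|\nabla v\|_I .
$$

Use $\|v\|_I\le\sqrt L|\bar v|+L\|\nabla v\|_I$, square, and sum over the intervals. This yields

$$
\kappa^{9/8}\|v\|\le C\big(\|f\|+\kappa^{1/2}\|\nabla v\|\big).
$$

Insert Eq. (14) and absorb the term $\kappa^{3/2}\|v\|$. We obtain $\|v\|\le C\kappa^{-5/4}\|f\|$.

The three resolvent bounds and Plancherel's theorem give $\sum_t\|A_q^tf\|^2\le C|q|^{-3/2}\|f\|^2$. The terms of this sum are nonincreasing, so

$$
\|A_q^t\|^2\le\min\big(1,\,Ct^{-1}|q|^{-3/2}\big).
$$

The same bound holds for $q$ bounded away from zero, because $\|A_q^t\|^2\le a^t$.

Finally, $|A_q^t\delta_y|\le A_0^t\delta_y$ pointwise, and $A_0$ is a lazy simple random walk on $\mathbb Z$. Thus $\|A_q^t\delta_y\|^2\le Ct^{-1/2}$, and uniformly in the site $i$,

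$$
\|A^{2t}\delta_i\|^2\le Ct^{-1/2}\int_{-\pi}^\pi\min\big(1,\,t^{-1}|q|^{-3/2}\big)\,dq\le Ct^{-7/6}.
$$

Odd times follow because $A$ is a contraction. Transposing $A$ replaces $\varepsilon$ by $-\varepsilon$, so the estimate also holds for rows. Hence $\chi<\infty$, and Eq. (4) applies. ∎

## 4. Summary and conclusions

For the average conserved model, the absence of a stability margin in low spectral dimension depends on the choice of algorithm. A weak static shear creates a margin on the plane. A gossip schedule creates one on dyadic wedges of width $\log^2x$, whose spectral dimension is one.

A geometric limitation remains. Among nonnegative doubly stochastic algorithms of range $R$, controlling $K$ dyadic scales in one dimension amplifies noise by at least order $K^2/R$. This single estimate gives the critical width $\log^2x$, the growth rate $\exp[-\Theta(\sqrt R/\sigma)]$ on the line, and the coherence $\log^2N$ on dyadic rings. Each is matched by an explicit schedule.

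The lower bounds also cover a bounded number of registers per node, provided all registers are noisy and their joint mean update is nonnegative and doubly stochastic. One simply treats each register as a site. The proofs use both positivity and conservation at every step, and we do not know whether signed weights or merely row-stochastic updates can improve the orders obtained here. All our statements concern second moments. The corresponding design problem for almost sure stability remains open.
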